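# LOWER BOUNDS FOR THE COMPOUND DECISION METHOD WHEN NATURE SEES THE ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the sequence-compound problem of Fabian and Hannan (1997) the statistician has only estimates of the past states, while nature may use the whole past, the estimates included. We bound from below the expected excess of the total loss over the Bayes envelope. There are finitely many states, and their observation laws are linearly independent and unaffected by the statistician's action. The bounds come from a strategy by which nature reverses the accumulated estimation error while leaving the law of the observations almost unchanged. They are asymptotically attained in two cases. For finite games with two states we find the coefficient of $\sqrt n$ in the minimax excess. For smooth, strictly concave envelopes and any finite number of states, the minimax excess has order $\log n$, and we find its coefficient. In an example of the second kind, the plug-in rule can be forced to an excess of order $\sqrt n$.

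**Key words and phrases:** Almost uniform convergence, Bayes envelope, Fisher information, lower bound, minimax regret, sequence-compound problem, stochastic approximation.

## 1. Introduction

Blackwell (1956) and Hannan (1957) showed that, in repeated plays of a finite game, a statistician can do almost as well as the Bayes envelope $\beta(p_n)$ at the empirical distribution $p_n$ of the states. Fabian and Hannan (1997) extend Blackwell's method to a statistician who has only unbiased estimates of the past states. In their model nature may use everything that has happened, so it knows the errors of these estimates. They bound the $L_2$ norm of the average excess by a multiple of $n^{-1/2}$. The estimation error enters through the Minkowski inequality, which adds standard deviations where one might expect to add variances.

This paper asks how much of that cost can be removed by a better strategy. Let $V_n$ be the minimax expected excess of the total loss in $n$ plays. We show that a sum of standard deviations is present in $V_n$ itself.

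Consider first two states. Let $\sigma_b^2$ be the reciprocal of the Fisher information about the proportion $b$ in the mixture of the two observation laws. Let $\tau_b^2=\sigma_b^2-b(1-b)$, the part of that variance due to not seeing the state. For a finite game in which the slope of $\beta$ drops by $\alpha_k$ at the points $b_k$, Theorem 3.4 gives

$$\frac{V_n}{\sqrt n}\to\frac1{\sqrt{2\pi}}\max_k\alpha_k(\sigma_{b_k}+\tau_{b_k}).$$

In the example of Fabian and Hannan this is three times the value for known past states. For finite games with more states we prove a lower bound (Theorem 3.1), but do not determine the limit.

Now let the number of states be any finite number, and let $\beta$ be smooth and strictly concave (Assumption 4.1), with Hessian $-H_p$. Write $\Sigma_p$ and $T_p$ for the matrix versions of $\sigma^2$ and $\tau^2$. Theorem 4.5 gives

$$\frac{V_n}{\log n}\to\sup_p\Big\{\tfrac12\operatorname{tr}H_p\Sigma_p+\tfrac12\operatorname{tr}H_pT_p+\|\Sigma_p^{1/2}H_pT_p^{1/2}\|_1\Big\}.$$

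The Cramér–Rao bound accounts only for the first term. The limit is attained by a strategy that does not depend on $n$. Playing Bayes against the average of the estimates can fail to attain even the order $\log n$ (Section 5.2).

For known past states, exact constants go back to Cover (1965) for binary prediction and to Takimoto and Warmuth (2000) for squared error. For estimated states forming a fixed sequence, see Samuel (1965), Van Ryzin (1966) and Weissman and Merhav (2001). Resler and Mansour (2019) determine, up to constant factors, the regret for experts whose binary losses are flipped at random. Bayraktar, Ekren and Zhang (2023) obtain bounds from a partial differential equation in a related model in which nature's randomized actions are announced. To our knowledge, the constants above have not been determined in the published work on estimated states.

The idea of the lower bound comes from the insider trading model of Kyle (1985), in the form studied by Back, Collin-Dufresne, Fos, Li and Ljungqvist (2018). There a trader amplifies the fluctuations of his position while the order flow remains a Brownian motion. We need a discrete construction that works for general observation laws, in several dimensions and around a moving mixture. The upper bound for smooth envelopes uses three known devices: the gradient steps of Hazan, Agarwal and Kale (2007), an auxiliary sequence as in Nemirovski, Juditsky, Lan and Shapiro (2009), and the weights of Cesa-Bianchi, Mansour and Stoltz (2007). The last are used in the spirit of van Erven and Koolen (2016).

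Section 2 constructs nature's strategy. Sections 3 and 4 treat finite games and smooth envelopes, and Section 5 works out the example.

**Notation.** The unit vectors of $R^I$ are $e_i$, their convex hull is $P$, its relative interior is $P^\circ$, and its affine hull is $\Pi$. We set $W=\{x;\sum x_i=0\}$. Gradients lie in $W$. Operators act on $W$ and are extended by zero on the constant vectors. A prime denotes the transpose, $\preceq$ the usual order of symmetric operators, and $\|\cdot\|_1$ the sum of the singular values. We write $|x|_K^2=\langle x,Kx\rangle$. The letter $C$ denotes finite positive constants, which may change from line to line but do not depend on time or on the opponent's strategy.

## 2. Reversal of the Estimation Error

**Definition 2.1.** A *problem* consists of linearly independent probability measures $\mu_1,\dots,\mu_I$, $I\ge2$, and a compact convex set $\mathcal L\subset R^I$ of risk vectors. Its envelope is $\beta(p)=\min_{a\in\mathcal L}\langle p,a\rangle$. It is a *finite game* if $\mathcal L$ is the convex hull of the columns of a matrix of expected losses.

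A sequence of plays has a filtration with $\mathbf F_{t-1}\subset\mathbf F_{t-}\subset\mathbf F_t$. In play $t$ the statistician selects $a_t\in\mathcal L$ as a measurable function of the earlier observations $\gamma_1,\dots,\gamma_{t-1}$. Nature selects an $\mathbf F_{t-}$ measurable state $i_t$. The observation $\gamma_t$ is $\mathbf F_t$ measurable and has conditional law $\mu_{i_t}$ given $\mathbf F_{t-}$. With $p_n=n^{-1}\sum_{t\le n}e_{i_t}$, set

$$R_n=\sum_{t\le n}\langle e_{i_t},a_t\rangle-n\beta(p_n),\qquad V_n=\inf\sup ER_n.$$

The infimum is over the statistician's strategies and the supremum over nature's.

**Remark 2.2.** If the realized losses are random, with average $\bar X_n$, then $ER_n=nE(\bar X_n-\beta(p_n))$. Hence the quantity $\eta_n=(\bar X_n-\beta(p_n))_+$ of Fabian and Hannan satisfies

$$(nE\eta_n^2)^{1/2}\ge ER_n/\sqrt n.\tag{1}$$

In our lower bounds nature uses only the observations and its own randomization. They therefore remain true if the statistician also has an independent randomizer.

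If an affine function $F$ is at least $\beta$ on $P$, the minimax theorem gives an $a\in\mathcal L$ with $\langle e_i,a\rangle\le F(e_i)$ for all $i$. To *play* $F$ will mean to select the shortest such $a$.

**Remark 2.3. Efficient estimates.** For $p\in P$ set $\mu_p=\sum p_i\mu_i$. For $p\in P^\circ$, let $r_p$ be the vector of the densities $d\mu_i/d\mu_p\le1/p_i$, and let $h_p$ be its orthogonal projection on $W$. Then $\int h_pd\mu_p=0$, and $d\mu_q/d\mu_p=1+\langle q-p,h_p\rangle$ for $q\in P$. By linear independence, the Fisher information $\int h_ph_p'd\mu_p$ has an inverse $\Sigma_p$ on $W$. The bounded statistic

$$U_p=p+\Sigma_ph_p$$

has mean $q$ under every $\mu_q$, and covariance $\Sigma_p$ under $\mu_p$. With $\Gamma_p=\operatorname{diag}(p)-pp'$, its error covariance is

$$T_p=\sum_ip_i\int(U_p-e_i)(U_p-e_i)'d\mu_i=\Sigma_p-\Gamma_p.$$

Both $\Sigma_p$ and $T_p$ are continuous on $P^\circ$. They are also bounded there, by the Cramér–Rao inequality applied to one fixed $U_q$.

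**Definition 2.4.** Fix a compact set $P_0\subset P^\circ$ and an orthogonal operator $O$ on $W$, and set

$$A_p=T_p^{1/2}O\Sigma_p^{-1/2},\qquad Y_p=T_p+\Sigma_pA_p',\qquad\Lambda_p=\Sigma_p^{1/2}+T_p^{1/2}O.$$

A *target* is a sequence of measurable functions $\pi_t$ of $\gamma_1,\dots,\gamma_{t-1}$ with values in $P_0$. Let $Q$ be the law of the observations under which each $\gamma_t$, given the earlier ones, has law $\mu_{\pi_t}$. Set

$$v_t=\pi_t+(\mathrm{Id}+A_{\pi_t})(U_{\pi_t}(\gamma_t)-\pi_t).$$

Under $Q$, the vector $v_t$ has conditional mean $\pi_t$ and conditional covariance $\Lambda_{\pi_t}\Lambda_{\pi_t}'$.

Let $m$ be a positive integer and $t_k=(2^k-1)m+1$ for $k\ge0$. For $t_k\le t<t_{k+1}$ set $\rho_t=(2^km)^{2/5}$, and let $\phi_t$ be the probability density on $W$ proportional to $\exp(-\sqrt{1+|z|^2/\rho_t^2})$.

The *reversal strategy* of nature keeps a hidden vector $Z_t$, with $Z_0=0$. Before play $t$, it draws $Z_t^-$ afresh from $\phi_t$ if $t$ is one of the $t_k$, and otherwise sets $Z_t^-=Z_{t-1}$. It then draws $i_t$ from

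$$f_t=\pi_t-Y_{\pi_t}\nabla\log\phi_t(Z_t^-).$$

After the play it sets $Z_t=Z_t^-+e_{i_t}-v_t$. Since $|\nabla\log\phi_t|\le1/\rho_t$, we have $f_t\in P^\circ$ when $m$ is large.

Let $G$ be a function of $(\gamma_1,\dots,\gamma_t,Z_t)$ or of $(\gamma_1,\dots,\gamma_{t-1},Z_t^-)$. We write $E_0G$ for its expectation when the observations have law $Q$ and the last argument is independent of them, with density $\phi_t$.

**Theorem 2.5.** *Let $m$ be large, $\delta=m^{-1/10}$, and let nature use the reversal strategy. Set $\hat p_t=E(e_{i_t}|\gamma_1,\dots,\gamma_{t-1})$ and $D_t=\sum_{s\le t}(e_{i_s}-v_s)$. Then, for every $t$ and every $G$ as above with $E_0G^2<\infty$,*

$$|EG-E_0G|\le C\delta(E_0G^2)^{1/2},\tag{2}$$

$$\sum_{t\ge1}E|\hat p_t-\pi_t|^2\le C\delta^2,\qquad E|D_t|^2\le C\rho_t^2.\tag{3}$$

*The constants, and the required size of $m$, depend only on $P_0$ and the $\mu_i$.*

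**Proof.** Consider one play, fix the earlier observations, write $p=\pi_t$, and omit the subscripts $p$ and $t$. Set $u_i=e_i-v$, a bounded function of $\gamma$. If $Z^-$ had density $\phi$, the pair $(\gamma,Z)$ would have the density

$$\phi^*(\gamma,z)=\sum_ir_i(\gamma)\big[p_i\phi(z-u_i)-e_i'Y\nabla\phi(z-u_i)\big]>0$$

with respect to the product of $\mu_p$ and Lebesgue measure. For $k\le3$ and bounded $u$, the derivatives of $\phi$ of order $k$ at $z+u$ are bounded by $C\rho^{-k}\phi(z)$. Taylor's formula gives

$$\phi^*=\phi-\Big\langle\sum_ip_ir_iu_i+Y'h,\nabla\phi\Big\rangle+\operatorname{tr}(B\nabla^2\phi)+O(\rho^{-3})\phi,$$

where $B=\sum_ir_i(\frac12p_iu_iu_i'+u_ie_i'Y)$ is a bounded function of $\gamma$. The first order term vanishes for every $\gamma$, because

$$\sum_ip_ir_iu_i=p+\Gamma h-v=(\Gamma-\Sigma-A\Sigma)h=-Y'h.$$

Next, $u_i=-(U-e_i)-A(U-p)$ has mean $-A(e_i-p)$ under $\mu_i$. Using $\sum_i(e_i-p)e_i'Y=Y$ and $A\Sigma A'=T$, we obtain

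$$\int B\,d\mu_p=\tfrac12(T+AT+TA'+A\Sigma A')-AY=\tfrac12(TA'-AT).$$

This operator is antisymmetric, so its product with $\nabla^2\phi$ has trace zero.

Set $\lambda_t=\phi^*(\gamma_t,Z_t)/\phi(Z_t)$. Moving the argument of $\nabla^2\phi/\phi$ from $Z_t$ to $Z_t^-$ changes it by $O(\rho^{-3})$. Thus

$$\lambda_t=1+\operatorname{tr}\Big(B(\gamma_t)\frac{\nabla^2\phi}{\phi}(Z_t^-)\Big)+O(\rho_t^{-3}).$$

Given $\mathbf F_{t-1}$ and $Z_t^-$, the law of $\gamma_t$ is $\mu_{f_t}$, and $|f_t-p|\le C/\rho_t$. It follows that

$$|\lambda_t-1|\le C\rho_t^{-2},\qquad E(\lambda_t|\mathbf F_{t-1},Z_t^-)\le1+C\rho_t^{-3}.\tag{4}$$

Let $M_t=\lambda_1\cdots\lambda_t$ and $M_0=1$. Since $\sum_t\rho_t^{-3}=\sum_k(2^km)^{-1/5}\le C\delta^2$, relation (4) gives $EM_t\le1+C\delta^2$.

We claim that $1/M_t$ is a probability density, under which $(\gamma_1,\dots,\gamma_t,Z_t)$ has the law defining $E_0$. Suppose this holds at $t-1$. Then $(\gamma_1,\dots,\gamma_{t-1},Z_t^-)$ has the law defining $E_0$ under the density $1/M_{t-1}$, whether or not $Z_t^-$ is drawn afresh. For $t=1$ the same is true by construction. The density $1/M_{t-1}$ does not alter the transition in play $t$. Under it, therefore, $(\gamma_1,\dots,\gamma_t,Z_t)$ has density $\lambda_t$ with respect to the law defining $E_0$. Division by $\lambda_t$ proves the claim.

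Consequently $EG-E_0G=E[(M_t-1)G/M_t]$. Since $E[(M_t-1)^2/M_t]=EM_t-1$, the Schwarz inequality gives (2). For functions of $(\gamma_1,\dots,\gamma_{t-1},Z_t^-)$, use $M_{t-1}$ in place of $M_t$.

By (2), the chi-square divergence of the law of $\gamma_1,\dots,\gamma_n$ from $Q$ is at most $C\delta^2$, and hence so is the Kullback–Leibler divergence. The latter is the sum of the expected divergences of $\mu_{\hat p_t}$ from $\mu_{\pi_t}$. Pinsker's inequality and linear independence give the first part of (3).

Finally,

$$D_t=Z_t+\sum_{k;\,t_k\le t}J_k,\qquad J_k=Z_{t_k-1}-Z_{t_k}^-.\tag{5}$$

By (2), $E|Z_t|^2\le C\rho_t^2$, and so $E|J_k|^2\le C\rho_{t_k}^2$. The numbers $\rho_{t_k}$ grow geometrically, and the second part of (3) follows. ∎

**Remark 2.6.** Take two states, a constant target $p$ and $O=\mathrm{Id}$. The observations are then close in law to an independent sample from $\mu_p$. For independent states, the error $\sum(U_p(\gamma_t)-e_{i_t})$ would be nonnegatively correlated with the visible deviation $\sum(U_p(\gamma_t)-p)$. By (3), nature has made the error equal to $-A_p$ times that deviation, up to a term of order $n^{2/5}$.

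## 3. Finite Games

**Theorem 3.1.** *In any problem, let $p\in P^\circ$, let $\mathcal L_p=\{a\in\mathcal L;\langle p,a\rangle=\beta(p)\}$, and let $\zeta$ be standard normal in $W$. For every orthogonal $O$,*

$$\liminf\frac{V_n}{\sqrt n}\ge E\max_{a\in\mathcal L_p}\big\langle(\Sigma_p^{1/2}+T_p^{1/2}O)\zeta,a\big\rangle.$$

**Proof.** Use the reversal strategy with $\pi_t=p$ for all $t$. Whatever the statistician does, $E\langle e_{i_t},a_t\rangle=E\langle\hat p_t,a_t\rangle\ge E\beta(\hat p_t)$. Since $\beta$ is Lipschitz, (3) shows that the sum of these terms is at least $n\beta(p)-C\delta\sqrt n$. Also

$$n\beta(p)-n\beta(p_n)\ge\max_{a\in\mathcal L_p}\langle np-np_n,a\rangle\ge G_n-C|D_n|,$$

where $G_n=\max_{a\in\mathcal L_p}\langle\sum_{t\le n}(p-v_t),a\rangle$.

Under $Q$ the $v_t$ are bounded, independent and identically distributed, with mean $p$ and covariance $\Lambda_p\Lambda_p'$. Hence $E_0G_n^2\le Cn$, and $E_0G_n/\sqrt n$ converges to the asserted bound. By (2) and (3),

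$$ER_n\ge E_0G_n-C\delta\sqrt n-C\rho_n.$$

Divide by $\sqrt n$ and let first $n$ and then $m$ tend to infinity. ∎

**Remark 3.2. Two states.** When $I=2$ we identify a point of $\Pi$ with its second coordinate. Thus $U_b$ is a real unbiased estimate of the indicator $s_t$ of $\{i_t=2\}$. Its variance under $\mu_b$ is denoted by $\sigma_b^2$, and its error variance is $\tau_b^2=\sigma_b^2-b(1-b)$. In a finite game,

$$\beta(p)=\beta_0(p)-\sum_k\alpha_k(p-b_k)_+,\tag{6}$$

with $\beta_0$ affine, $\alpha_k>0$, and finitely many distinct $b_k$ in $(0,1)$.

For a real standard normal $\zeta$, set $\Phi(x,v)=E(x+\sqrt v\zeta)_+$. Then

$$0\le\Phi(x,v)-x_+\le\sqrt{v/2\pi}\,\exp(-x^2/2v).\tag{7}$$

The next lemma is the standard heat equation argument.

**Lemma 3.3.** *Let $|z_t|\le C_0$, $m\ge1$ and $v\ge0$, let $x$ be real, and set*

$$\theta_t=\Phi_x\Big(x+\sum_{s<t}z_s,\ m+\big(v-\sum_{s<t}z_s^2\big)_+\Big)\in[0,1].$$

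*If $\sum_{t\le r}z_t^2\le v$, then, with $C$ depending only on $C_0$,*

$$\Big(x+\sum_{t\le r}z_t\Big)_+\le\Phi(x,v+m)+\sum_{t\le r}\theta_tz_t+Cr/m.$$

**Proof.** We have $\Phi_v=\Phi_{xx}/2$. When the second argument is at least $m$, the third and fourth derivatives in $x$ are bounded by $C/m$. Thus $\Phi(y+z,w-z^2)\le\Phi(y,w)+\Phi_x(y,w)z+C/m$ if $|z|\le C_0$ and $w-z^2\ge m$. Sum these inequalities and use (7). ∎

**Theorem 3.4.** *For a finite game with two states and an envelope (6) that is not affine,*

$$\lim\frac{V_n}{\sqrt n}=\frac1{\sqrt{2\pi}}\max_k\alpha_k(\sigma_{b_k}+\tau_{b_k}).$$

**Proof.** The lower bound is Theorem 3.1 with $p=b_k$ and $O=\mathrm{Id}$.

For the upper bound fix $n$ and set $m=\lceil n^{2/3}\rceil$. The statistician chooses numbers $\theta_t^k\in[0,1]$ and plays the affine function $\beta_0(p)-\sum_k\alpha_k\theta_t^k(p-b_k)$. Then $R_n\le\sum_k\alpha_kR^k$, where, with the index $k$ omitted on the right,

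$$R^k=(S_n)_+-\sum_{t\le n}\theta_tx_t,\qquad x_t=s_t-b,\qquad S_t=\sum_{s\le t}x_s.$$

Set $\hat x_t=U_b(\gamma_t)-b$ and $\xi_t=\hat x_t-x_t$, with partial sums $\hat S_t$ and $N_t$. Let $r$ be the first $t$ in $[m,n]$ at which

$$\sum_{s\le t}U_b(\gamma_s)>nb+m\quad\text{or}\quad\sum_{s\le t}(1-U_b(\gamma_s))>n(1-b)+m,\tag{8}$$

and let $r=n$ if there is none. With $C_1$ a large constant, choose $\theta_t$ as follows.

(i) For $t\le m$, use Lemma 3.3 with $z_t=\hat x_t$, $x=0$ and $v=C_1m$.

(ii) For $m<t\le r$, start Lemma 3.3 anew, with $z_t=\hat x_t$, $x=\hat S_m/2$ and $v=n\sigma_b^2+C_1m$.

(iii) For $t>r$, take $\theta_t=1$ if the first inequality in (8) held at $r$, and $\theta_t=0$ otherwise.

By unbiasedness and the lemma,

$$E\sum_{t\le m}\theta_tx_t\ge E(\hat S_m)_+-Cn^{1/3}.\tag{9}$$

Center $\xi_t$, $\hat x_t^2$ and $\xi_t^2$ at their conditional means given $\mathbf F_{t-}$. Let $\Omega$ be the event that the three resulting martingales stay in $[-m,m]$ up to time $n$. Its complement has probability at most $C\exp(-n^{1/3}/C)$, by the Azuma inequality. All quantities below are $O(n)$, so the complement contributes $O(1)$ to their expectations.

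On $\Omega$, the states 2 and 1 occur at most $nb+Cm$ and $n(1-b)+Cm$ times up to time $r$. Hence, for large $C_1$,

$$\sum_{t\le r}\hat x_t^2\le n\sigma_b^2+C_1m,\qquad\sum_{t\le r}\xi_t^2\le n\tau_b^2+C_1m.$$

Also on $\Omega$, the first inequality in (8) implies $S_n>0$ and the second implies $S_n<0$. Therefore

$$(S_n)_+-\sum_{t>r}\theta_tx_t\le(S_r)_+\le\Big(\frac{\hat S_m}2+\sum_{m<t\le r}\hat x_t\Big)_++\Big(\frac{\hat S_m}2-\sum_{m<t\le r}\xi_t\Big)_++|N_m|.$$

Apply Lemma 3.3 to each of the two positive parts on the right, to the second with $z_t=-\xi_t$ and $v=n\tau_b^2+C_1m$. The linear term for the first has the same expectation as $\sum_{m<t\le r}\theta_tx_t$. The linear term for the second is a stopped martingale with expectation zero. Since $E|N_m|\le Cn^{1/3}$, relations (7) and (9) give

$$ER^k\le(\sigma_b+\tau_b)\sqrt{n/2\pi}\;E\exp\big(-\hat S_m^2/(Cn)\big)+Cn^{1/3}.\tag{10}$$

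Finally, $\hat S_m=m(p_m-b_k)+N_m$, and the $b_k$ are distinct. Outside an event of probability at most $Ce^{-m/C}$, we thus have $|\hat S_m|\ge m/C$ for all indices $k$ but at most one. For those indices the exponential in (10) is at most $\exp(-n^{1/3}/C)$. Multiply (10) by $\alpha_k$ and sum over $k$ to complete the proof. ∎

## 4. Smooth Bayes Envelopes

**Assumption 4.1.** The envelope $\beta$ extends to a strictly concave $C^2$ function on a convex neighborhood of $P$ in $\Pi$, and is $C^3$ on $P^\circ$.

Set $H_p=-\nabla^2\beta(p)$, which may be singular. For $p\in P^\circ$ define

$$c(p)=\max_O\tfrac12\operatorname{tr}(H_p\Lambda_p\Lambda_p')=\tfrac12\operatorname{tr}H_p(\Sigma_p+T_p)+\|\Sigma_p^{1/2}H_pT_p^{1/2}\|_1.\tag{11}$$

The equality follows from the singular value decomposition. Let $c^*=\sup_{P^\circ}c(p)$. It is positive by strict concavity and finite by Remark 2.3.

**Lemma 4.2.** *Under Assumption 4.1, $\liminf V_n/\log n\ge c^*$.*

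**Proof.** Fix $p\in P^\circ$ and an $O$ attaining the maximum in (11). Let $P_0\subset P^\circ$ be a closed ball with center $p$ and radius $2\varepsilon$. Constants may depend on $p$ and $\varepsilon$, but not on $m$.

Define a target by $\pi_1=p$ and

$$\pi_{t+1}=\pi_t+\frac{v_t-\pi_t}{t+m}\quad\text{if }|\pi_t-p|\le\varepsilon.$$

Call such $t$ *active*. For other $t$ set $\pi_{t+1}=\pi_t$. For large $m$ the target stays in $P_0$. Let nature use the reversal strategy.

Let $l(q)\in R^I$ represent the tangent to $\beta$ at $q$, so that $\langle x,l(q)\rangle=\beta(q)+\langle\nabla\beta(q),x-q\rangle$ for $x\in\Pi$. Set $d(x,q)=\langle x,l(q)\rangle-\beta(x)$. For $x,q\in P$ we have $0\le d(x,q)\le C|x-q|^2$. For every strategy of the statistician,

$$E\langle e_{i_t},a_t-l(\pi_t)\rangle\ge-Ed(\hat p_t,\pi_t),\qquad\beta(p_n)\le\langle p_n,l(\pi_{n+1})\rangle.$$

With $\Delta_t=l(\pi_t)-l(\pi_{t+1})$, relation (3) and summation by parts give $ER_n\ge E\sum_{t\le n}\langle tp_t,\Delta_t\rangle-C$.

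If $t$ is active, then $tp_t=(t+m)\pi_{t+1}-mp+D_t$. Otherwise $\Delta_t=0$. Moreover, $\langle\pi_{t+1},\Delta_t\rangle=d(\pi_{t+1},\pi_t)$ and $-\sum_{t\le n}\langle p,\Delta_t\rangle=d(p,\pi_{n+1})\ge0$. Using (5), we obtain

$$ER_n\ge\sum_{t\le n}(t+m)Ed(\pi_{t+1},\pi_t)+\sum_{k;\,t_k\le n}E\langle J_k,l(\pi_{t_k})-l(\pi_{n+1})\rangle+\sum_{t\le n}E\langle Z_t,\Delta_t\rangle-C.\tag{12}$$

Consider the first sum. Under $Q$, the target is a martingale with increments bounded by $C/(t+m)$. By Chebyshev's inequality, each $t$ is active with $Q$ probability at least $1-C/m$. The variable $(t+m)^2d(\pi_{t+1},\pi_t)$ is bounded, and for active $t$ it equals $\frac12|v_t-\pi_t|^2_{H_{\pi_t}}+O(1/m)$. By (2), its expectation is at least $c_\varepsilon-C\delta$, where

$$c_\varepsilon=\min_{|q-p|\le\varepsilon}\tfrac12\operatorname{tr}(H_q\Lambda_q\Lambda_q').$$

For the second sum, the Azuma inequality gives $E_0|\pi_{n+1}-\pi_{t_k}|^4\le C(2^km)^{-2}$. By (2), $E|\pi_{n+1}-\pi_{t_k}|^2\le C(2^km)^{-1}$. The $k$th term is therefore at most $C(2^km)^{2/5-1/2}$ in absolute value, and the sum is bounded.

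For the third sum, let $G_t$ be the conditional expectation of $\langle Z_t,\Delta_t\rangle$ given $\gamma_1,\dots,\gamma_{t-1},Z_t^-$. For active $t$, the conditional mean of $\pi_{t+1}-\pi_t$ is $(\mathrm{Id}+A_{\pi_t})(f_t-\pi_t)/(t+m)$. Since $l$ is $C^2$ on $P_0$, the conditional mean of $\Delta_t$ has norm at most $C/(\rho_t(t+m))$. Also $|Z_t-Z_t^-|\le C$ and $|\Delta_t|\le C/(t+m)$. Thus

$$|G_t|\le\frac{C(1+|Z_t^-|/\rho_t)}{t+m},$$

and (2) gives $|EG_t-E_0G_t|\le C\delta/(t+m)$. Under $E_0$, the vector $Z_t$ is centered and independent of $\Delta_t$. Hence, by the definition of $\lambda_t$ and by (4),

$$|E_0G_t|=|E_0\lambda_t\langle Z_t,\Delta_t\rangle|=|E_0(\lambda_t-1)\langle Z_t,\Delta_t\rangle|\le\frac C{\rho_t(t+m)}\le\frac{C\delta}{t+m}.$$

Relation (12) now yields $ER_n\ge(c_\varepsilon-C\delta)\sum_{t\le n}(t+m)^{-1}-C$. Divide by $\log n$ and let $n\to\infty$, $m\to\infty$ and $\varepsilon\to0$, in this order. This gives the bound $c(p)$, and $p$ was arbitrary. ∎

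**Remark 4.3. Preparations for the upper bound.** Let Assumption 4.1 hold. We may suppose that $\beta$ is strictly concave and $C^2$ on all of $\Pi$, with $\beta(q)/|q|\to-\infty$. Indeed, let $g(q)=\sum_ie^{-bq_i}-I$, with $b$ so large that $\{g\le2\}$ lies in the interior of the given neighborhood. Multiply $\beta$ by a smooth function equal to 1 on $\{g\le1\}$ and to 0 outside $\{g<2\}$, and subtract a large multiple of $g_+^3$.

The map $\nabla\beta$ then has a continuous inverse $y\mapsto q(y)$ on $W$. For $x\in\Pi$ set

$$F_x(y)=\langle x,y\rangle+\max_{q\in\Pi}\big(\beta(q)-\langle q,y\rangle\big).$$

This is convex in $y$, with gradient $x-q(y)$. It is affine in $x$ and at least $\beta(x)$, with equality at $y=\nabla\beta(x)$. Write $F_t$ for $F_x$ with $x=e_{i_t}$. If the statistician plays the affine function $x\mapsto F_x(y_t)$, then

$$R_n\le\sum_{t\le n}\big[F_t(y_t)-F_t(\nabla\beta(p_n))\big].\tag{13}$$

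Let $\mathcal B\subset W$ be a ball, and suppose that $M-H_{q(y)}$ is positive definite for all $y\in\mathcal B$. Then

$$F_t(y)-F_t(u)\le\langle e_{i_t}-q(y),y-u\rangle-\tfrac12|y-u|^2_{M^{-1}}\quad\text{for }y,u\in\mathcal B.\tag{14}$$

To see this, take $u$ close to $y$ and set $z=q(y)-q(u)$. Then $u-y=\bar Hz$, where $\bar H$ is the average of $H$ over the segment from $q(u)$ to $q(y)$, and $0\preceq\bar H\preceq M$. Hence

$$\langle\nabla F_t(u)-\nabla F_t(y),u-y\rangle=\langle z,\bar Hz\rangle\ge|\bar Hz|^2_{M^{-1}}=|u-y|^2_{M^{-1}}.$$

So $F_t-\frac12|\cdot|^2_{M^{-1}}$ is locally convex on $\mathcal B$, hence convex there, which gives (14).

Call a random variable $\Xi$ *tame* if $\mathrm P\{\Xi>s\}\le Ce^{-s/C}$ for all $s\ge0$ and all strategies of nature. Finite sums and maxima of tame variables are tame. Let $x_t$ be martingale differences with predictable bounds $|x_t|\le b_t$, and let $\theta>0$. Then

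$$\sup_n\sum_{t\le n}(x_t-\theta b_t^2)\quad\text{is tame},\tag{15}$$

because $\exp(2\theta\sum_{t\le n}(x_t-\theta b_t^2))$ is a supermartingale.

**Lemma 4.4.** *Let Assumption 4.1 hold, $p\in P$ and $\varepsilon>0$. There are a ball $\mathcal B$ centered at $\nabla\beta(p)$, functions $y_t$ of $\gamma_1,\dots,\gamma_{t-1}$ with $|y_t-\nabla\beta(p)|\le2$, and a tame $\Xi$, such that*

$$\sum_{t\le n}[F_t(y_t)-F_t(u)]\le(c^*+3\varepsilon)\log n+\Xi\quad\text{for all }n\text{ and all }u\in\mathcal B.$$

**Proof.** We divide the curvature in (14) into two parts, one to absorb the estimates and one to absorb their errors.

For small $\alpha>0$ let $\tilde p=(1-\alpha)p+\alpha(1/I,\dots,1/I)'$ and $M=H_p+\alpha\,\mathrm{Id}$. Let $U,\Sigma,T$ be taken at $\tilde p$. For positive definite $X$ set

$$K_1=M^{1/2}(\mathrm{Id}+X)M^{1/2},\qquad K_2=M^{1/2}(\mathrm{Id}+X^{-1})M^{1/2}.$$

Their inverses $G_1,G_2$ satisfy $G_1+G_2=M^{-1}$. Define $w\in R^I$ by

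$$w_i=\tfrac12\int\big(|U-p|^2_{K_1}+|U-e_i|^2_{K_2}\big)d\mu_i.$$

Since $U$ has mean $p$ under $\mu_p$, and $\tilde p\ge(1-\alpha)p$ coordinatewise,

$$\langle p,w\rangle\le\frac{\operatorname{tr}(K_1\Sigma+K_2T)}{2(1-\alpha)}.\tag{16}$$

For positive semidefinite $S_1,S_2$ we have $\inf_X\operatorname{tr}(XS_1+X^{-1}S_2)\le2\|S_1^{1/2}S_2^{1/2}\|_1$; compare Olkin and Pukelsheim (1982). In the definite case, take $X=S_1^{-1/2}(S_1^{1/2}S_2S_1^{1/2})^{1/2}S_1^{-1/2}$. In general, first add a small multiple of the identity to both operators.

Apply this to $S_1=M^{1/2}\Sigma M^{1/2}$ and $S_2=M^{1/2}TM^{1/2}$. By polar decomposition, $\|S_1^{1/2}S_2^{1/2}\|_1=\|\Sigma^{1/2}MT^{1/2}\|_1$. As $\alpha\to0$, we have $M-H_{\tilde p}\to0$, while $\Sigma$ and $T$ stay bounded. The infimum over $X$ of the right side of (16) is therefore at most $c^*+o(1)$. Fix $\alpha$ and $X$ with $\langle p,w\rangle\le c^*+\varepsilon$.

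Choose a closed ball $\mathcal B$ of radius $r\le1$ so small that, whenever $|y-\nabla\beta(p)|\le2r$, the operator $M-H_{q(y)}$ is positive definite and

$$\langle q(y),w\rangle\le c^*+2\varepsilon,\qquad|U-q(y)|^2_{K_1}\le|U-p|^2_{K_1}+2\varepsilon.\tag{17}$$

Let $x_1$ be its center. Set $g_t=U(\gamma_t)-q(x_t)$ and $\xi_t=U(\gamma_t)-e_{i_t}$. Let $x_{t+1}$ be the projection of $x_t-K_1g_t/t$ on $\mathcal B$ in the norm $|\cdot|_{G_1}$. By (14), for $u\in\mathcal B$,

$$F_t(x_t)-F_t(u)\le\Big[\langle g_t,x_t-u\rangle-\tfrac12|x_t-u|^2_{G_1}\Big]+\Big[\langle\xi_t,u-x_t\rangle-\tfrac12|u-x_t|^2_{G_2}\Big].$$

The projection does not increase the distance to $u$. So the first bracket is at most

$$\frac{t-1}2|x_t-u|^2_{G_1}-\frac t2|x_{t+1}-u|^2_{G_1}+\frac{|g_t|^2_{K_1}}{2t},$$

and its sum over $t\le n$ is at most $\sum_{t\le n}|g_t|^2_{K_1}/(2t)$.

Let $\Psi_n(u)$ be the sum of the second brackets over $t\le n$, now for all $u\in W$. The quadratic $\Psi_{t-1}(u)-\frac12|u-x_t|^2_{G_2}$ has Hessian $-tG_2$, and its maximizer $z_t$ is $\mathbf F_{t-1}$ measurable. Completing the square gives

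$$\max\Psi_t\le\max\Psi_{t-1}+\langle\xi_t,z_t-x_t\rangle-\tfrac12|z_t-x_t|^2_{G_2}+\frac{|\xi_t|^2_{K_2}}{2t}.$$

By (15), the partial sums of the two middle terms together have a tame upper bound. Next, $\frac12(|U(\gamma_t)-p|^2_{K_1}+|\xi_t|^2_{K_2})$ is bounded and has conditional mean $w_{i_t}$ given $\mathbf F_{t-}$. Use (17), and (15) with $b_t=C/t$, to obtain a tame $\Xi_1$ with

$$\sum_{t\le n}[F_t(x_t)-F_t(u)]\le\sum_{t\le n}\frac{w_{i_t}+\varepsilon}t+\Xi_1\quad\text{for all }n\text{ and }u\in\mathcal B.\tag{18}$$

It remains to remove the dependence on $i_t$. Let $\bar w$ be the projection of $w$ on $W$. Set $y_t=x_t-\bar w/t$ for $t\ge|\bar w|/r$, and $y_t=x_t$ for the finitely many other $t$. In the first case, convexity and (17) give

$$F_t(y_t)-F_t(x_t)\le-\frac{\langle e_{i_t}-q(y_t),w\rangle}t\le\frac{c^*+2\varepsilon-w_{i_t}}t.$$

Adding these inequalities to (18) proves the lemma. ∎

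**Theorem 4.5.** *Under Assumption 4.1, $V_n/\log n\to c^*$. Moreover, the statistician has a single strategy with the following property. For every $\varepsilon>0$ there is a $C$ such that, for all strategies of nature and all $s\ge0$,*

$$\mathrm P\{R_n>(c^*+\varepsilon)\log n+s\text{ for some }n\}\le Ce^{-s/C}.\tag{19}$$

**Proof.** By Lemma 4.2 it suffices to prove (19). For each $\varepsilon=1,1/2,1/3,\dots$, cover the compact set $\nabla\beta(P)$ by finitely many balls from Lemma 4.4. List all the corresponding sequences as $y_t^\nu$, $\nu=1,2,\dots$ They lie in one bounded ball, on which (14) holds with $M^{-1}=\theta\,\mathrm{Id}$ for some $\theta>0$.

Let $U$ be any one of the estimates $U_p$, and set $\xi_t=U(\gamma_t)-e_{i_t}$. Starting with $\omega_1^\nu=2^{-\nu}$, define

$$y_t=\sum_\nu\omega_t^\nu y_t^\nu,\qquad b_t^\nu=\langle U(\gamma_t)-q(y_t),y_t-y_t^\nu\rangle,\qquad\omega_{t+1}^\nu=\omega_t^\nu(1+\kappa b_t^\nu).$$

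Here the constant $\kappa>0$ is so small that always $\kappa|b_t^\nu|\le1/2$ and $\kappa(b_t^\nu)^2\le\theta|y_t-y_t^\nu|^2/4$. Since $\sum_\nu\omega_t^\nu b_t^\nu=0$, the weights remain a probability vector.

From $\omega^\nu_{n+1}\le1$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get

$$\sum_{t\le n}b_t^\nu\le\frac\nu\kappa+\frac\theta4\sum_{t\le n}|y_t-y_t^\nu|^2.$$

Together with (14), this gives

$$\sum_{t\le n}[F_t(y_t)-F_t(y_t^\nu)]\le\frac\nu\kappa+\sum_{t\le n}\Big[\langle\xi_t,y_t^\nu-y_t\rangle-\frac\theta4|y_t-y_t^\nu|^2\Big].$$

For each $\nu$, the right side has a tame upper bound by (15). For each of the covers and each $n$, the point $\nabla\beta(p_n)$ lies in one of the finitely many balls of that cover. Thus (13) and Lemma 4.4 give (19). ∎

**Remark 4.6.** By (19), $(R_n/\log n-c^*)_+\to0$ almost uniformly, in the sense of Fabian and Hannan. The minimax $L_2$ norm of $(R_n)_+$ is also asymptotic to $c^*\log n$. These two statements concern the risks that enter $R_n$; random realized losses have additional fluctuations.

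For two states, Assumption 4.1 holds if $\beta$ is strictly concave, $C^2$ on $[0,1]$ and $C^3$ inside, and then

$$c^*=\sup_{0<p<1}\tfrac12|\beta''(p)|(\sigma_p+\tau_p)^2.\tag{20}$$

This covers the sequence version of the problem of Robbins (1951), testing $N(-1,1)$ against $N(1,1)$ with all tests available. There $|\beta''(p)|=(\varphi(k-1)+\varphi(k+1))/(2p(1-p))$, where $\varphi$ is the standard normal density and $k=\frac12\log((1-p)/p)$. This expression tends to 0 at both ends of the interval.

## 5. An Example

Let $\mu_1$ and $\mu_2$ be Bernoulli(.2) and Bernoulli(.8), as in Section 4 of Fabian and Hannan (1997). The only unbiased estimate of $s_t$ is $U=(5\gamma-1)/3$. For every $p$,

$$\tau_p=2/3,\qquad\sigma_p^2=4/9+p(1-p).$$

In particular, $\sigma_{1/2}=5/6$ and $\sigma_{1/2}+\tau_{1/2}=3/2$.

### 5.1. Zero-one loss

In their game $\beta(p)=p\wedge(1-p)$, whose slope drops by 2 at $1/2$. In their Case 1 only $\gamma$ is observed, and Theorem 3.4 gives

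$$V_n/\sqrt n\to3/\sqrt{2\pi}=1.196\ldots$$

With known past states the limit is $1/\sqrt{2\pi}$. Their limiting bound for $(nE\eta_n^2)^{1/2}$ in Case 1 is 4.365. By (1), no strategy can bring it below 1.196.

Part of the cost is due to nature seeing the observations. Suppose that the states form a fixed sequence. In the notation of Section 3, Jensen's inequality gives $(S_n)_+\le E(\hat S_n)_+$, and $\hat x_t^2=25/36$ always. Lemma 3.3 then gives a strategy with $ER_n\le(5/3)\sqrt{n/2\pi}+Cn^{1/3}$.

### 5.2. Squared error loss

Keep the observations, and let a forecast $x\in[0,1]$ have loss $(x-s_t)^2$. Then $\beta(p)=p(1-p)$, and (20) gives

$$V_n/\log n\to9/4.$$

With known past states the limit is $1/4$.

The plug-in rule forecasts the average of the past estimates, truncated to $[0,1]$. Let $N_t=\sum_{j\le t}(U(\gamma_j)-s_j)$. Without truncation, the forecast in play $t+1$ is $p_t+N_t/t$, and expanding the square gives

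$$R_n=O(1)+\sum_{t<n}\frac{(p_t-s_{t+1})^2}{t+1}+\sum_{t<n}\frac{N_t^2}{t^2}+2\sum_{t<n}\frac{N_t(p_t-s_{t+1})}t.\tag{21}$$

For a fixed sequence of states, the last sum has mean zero. The terms of the first sum equal $p_t(1-p_t)/(t+1)+(1-2p_t)(p_{t+1}-p_t)$, and the second parts have bounded partial sums. Truncation can only reduce the loss. Hence $ER_n\le(25/36)\log n+O(1)$ for all fixed sequences.

Now let $n=2m$ with $m$ even. Nature alternates the states for $m$ plays. Afterwards it keeps $s_t=1$ if $N_m<0$, and $s_t=0$ otherwise. The last term of (21) then has expectation

$$mE|N_m|\sum_{t=m}^{2m-1}t^{-2}\ge\tfrac12E|N_m|=\big(\tfrac13+o(1)\big)\sqrt{n/\pi}.$$

The other two sums are nonnegative. Since $p_t\in[1/4,3/4]$ for $2\le t\le n$, the probability of truncation in play $t+1$ is exponentially small in $t$, and truncation changes $ER_n$ by $O(1)$. Thus a nature that looks at the estimates only once forces the plug-in rule to an excess of order $\sqrt n$, although the minimax excess has order $\log n$.

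## References

Back, K., Collin-Dufresne, P., Fos, V., Li, T. and Ljungqvist, A. (2018). Activism, strategic trading, and liquidity. *Econometrica* **86**, 1431-1463.

Bayraktar, E., Ekren, I. and Zhang, X. (2023). A PDE approach for regret bounds under partial monitoring. *J. Mach. Learn. Res.* **24**. arXiv:2209.01256.

Blackwell, D. (1956). Controlled random walks. *Proc. Internat. Congress Mathematicians* 1954 III, 336-338.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* **66**, 321-352.

Cover, T. M. (1965). Behavior of sequential predictors of binary sequences. *Trans. Fourth Prague Conf. on Information Theory*, 263-272.

Fabian, V. and Hannan, J. (1997). On Blackwell's minimax theorem and the compound decision method. *Statist. Sinica* **7**, 195-209.

Hannan, J. (1957). Approximation to Bayes risk in repeated play. *Ann. of Math. Stud.* **39**, 97-139.

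Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* **69**, 169-192.

Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica* **53**, 1315-1335.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* **19**, 1574-1609.

Olkin, I. and Pukelsheim, F. (1982). The distance between two random vectors with given dispersion matrices. *Linear Algebra Appl.* **48**, 257-263.

Resler, A. and Mansour, Y. (2019). Adversarial online learning with noise. *Proc. 36th Internat. Conf. on Machine Learning*. arXiv:1810.09346.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. 2nd Berkeley Symp. Math. Statist. and Probab.*, 131-148.

Samuel, E. (1965). Sequential compound estimators. *Ann. Math. Statist.* **36**, 879-889.

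Takimoto, E. and Warmuth, M. K. (2000). The minimax strategy for Gaussian density estimation. *Proc. 13th Conf. on Computational Learning Theory*, 100-106.

van Erven, T. and Koolen, W. M. (2016). MetaGrad: multiple learning rates in online learning. *Adv. Neural Inf. Process. Syst.* **29**.

Van Ryzin, J. (1966). The sequential compound decision problem with $m\times n$ finite loss matrix. *Ann. Math. Statist.* **37**, 954-975.

Weissman, T. and Merhav, N. (2001). Universal prediction of individual binary sequences in the presence of noise. *IEEE Trans. Inform. Theory* **47**, 2151-2173.
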